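# Optimal Query Complexity of Fidelity Estimation, for Every Rank and Every Known Reference State

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, the query complexity of estimating the Uhlmann fidelity from circuits that prepare purifications, with inverse and controlled queries allowed. If at least one of two unknown states has rank at most $r$, then $O(r/\varepsilon)$ queries suffice for additive error $\varepsilon$, in any dimension. For $\varepsilon$ below a universal constant, $\Omega(r/\varepsilon)$ queries are necessary. The previous bounds were $\widetilde O(r/\varepsilon^2)$, due to Utsumi, Nakata, Wang, and Takagi (QIP 2026), and $\widetilde\Omega(r/\varepsilon)$, due to Wang (2026).

We also solve the problem for each known reference state in dimension at least two. If the reference has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and the unknown state is arbitrary, then the optimal error with $n$ queries is
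$$\Theta\Big(\frac1n\sum_{i\le n}\sqrt{i\lambda_i}+\Big(\sum_{i>n}\lambda_i\Big)^{1/2}\Big).$$
As an application, the query complexity of trace distance estimation between states of rank at most $r$ is also $\Theta(r/\varepsilon)$, for $r\ge2$ and small $\varepsilon$. Our upper bounds count queries only and do not bound the number of gates.

## 1 Introduction

The standard way to compare a prepared quantum state $\rho$ with a target $\sigma$ is the Uhlmann fidelity
$$\mathrm F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1 .$$
Its estimation has been studied mostly for low-rank states, in two access models.

- **Samples.** Wang [Wan26a] showed that $O(r^2/\varepsilon^2)$ samples suffice for a known reference of rank $r$, and that $O(r^2/\varepsilon^4)$ suffice if instead the unknown state has rank $r$. Lee and Jo [LJ26] improved the second bound to $O(r^2/\varepsilon^2)$. Lowe and Tan [LT26] obtained $O(r^2/\varepsilon^2)$ for two unknown states that both have rank at most $r$. These bounds are tight up to logarithmic factors [Wan26b, LJ26].

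- **Queries.** Here the algorithm can run circuits that prepare purifications of the states [GL20]. The complexity is $\Theta(1/\varepsilon)$ when one state is pure [FW25, LW26]. When the smaller rank is $r$, a line of work starting with [WZC+23] reached $\widetilde O(r/\varepsilon^2)$ in [UNWT25]. The lower bound $\Omega(\sqrt r/\varepsilon)$ of [Wan26a] was raised to $\widetilde\Omega(r/\varepsilon)$ in [Wan26b]. Patel [Pat26] recently estimated the trace distance with $\widetilde O(r/\varepsilon)$ queries. By the reduction in Section 1.2, this gives the same bound for fidelity when *both* ranks are at most $r$.

Under a bound on the smaller rank, a factor of $1/\varepsilon$ thus remained open in the query model. The dependence on the particular reference state was also open.

### 1.1 Main results

**Problem 1 (Fidelity estimation with purified queries).** Given purified query access to $\rho$, and either purified query access to $\sigma$ or its classical description, estimate $\mathrm F(\rho,\sigma)$ to within additive error $\varepsilon$ with probability at least $2/3$.

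**Theorem 1.1 (Every rank; Theorem 3.1 and Corollary 4.2 restated).** *Let $r\ge1$ and $\varepsilon\in(0,1)$ be given. If $\rho$ and $\sigma$ are unknown and $\min\{\operatorname{rank}\rho,\operatorname{rank}\sigma\}\le r$, then $O(r/\varepsilon)$ queries suffice for Problem 1. For $\varepsilon$ below a universal constant, $\Omega(r/\varepsilon)$ queries are necessary, even if $\sigma$ is known and has rank $r$.*

The algorithm need not know which state has low rank. In particular, it covers both scenarios of [Wan26a].

For a known state $\sigma$ on $\mathbb C^d$, let $\operatorname{err}_n(\sigma)$ be the infimum of the errors achievable in Problem 1 with $n$ queries, when $\rho$ is an arbitrary state on $\mathbb C^d$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\sigma$, padded with zeros, and put
$$\mathcal E_n(\sigma)=\frac1n\sum_{i\le n}\sqrt{i\lambda_i}+\Big(\sum_{i>n}\lambda_i\Big)^{1/2}.$$

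**Theorem 1.2 (Every reference; Theorems 3.2 and 4.1 restated).** *For all $d\ge2$, $n\ge1$, and every known state $\sigma$ on $\mathbb C^d$, we have $\operatorname{err}_n(\sigma)=\Theta(\mathcal E_n(\sigma))$, with universal constants.*

For example, let $\lambda_i\propto i^{-p}$ for a fixed $p>1$, and let $2\le n\le d$. The optimal error is $\Theta(n^{-(p-1)/2})$ for $p<3$, $\Theta(\log n/n)$ for $p=3$, and $\Theta(1/n)$ for $p>3$. Spectrum-dependent bounds in the sample model appear in [LJ26].

**Table 1. Query complexity of mixed-state fidelity estimation.**

| Bound | Constraints | Reference |
|---|---|---|
| $\widetilde O(r/\varepsilon^2)$ | One rank is at most $r$ | [UNWT25] |
| $\widetilde O(r/\varepsilon)$ | Both ranks are at most $r$ | Implied by [Pat26] |
| $\Omega(\sqrt r/\varepsilon)$ | Small $\varepsilon$ | [Wan26a] |
| $\Omega\big(r/(\varepsilon\log r+\varepsilon^2\log^2r)\big)$ | Small $\varepsilon$, large $r$ | [Wan26b] |
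| $\Theta(r/\varepsilon)$ | One rank is at most $r$, small $\varepsilon$ | Theorem 1.1 |
| Error $\Theta(\mathcal E_n(\sigma))$ with $n$ queries | $\sigma$ known, $\rho$ arbitrary | Theorem 1.2 |

### 1.2 Applications to tolerant certification and trace distance

Estimating the fidelity to within $(\varepsilon_2-\varepsilon_1)/3$ gives a query version of the tolerant tester in [Wan26a].

**Corollary 1.3.** *Let $\varepsilon_1<\varepsilon_2$, and suppose one of $\rho,\sigma$ has rank at most $r$. Then $O(r/(\varepsilon_2-\varepsilon_1))$ queries distinguish $\mathrm F(\rho,\sigma)\ge1-\varepsilon_1$ from $\mathrm F(\rho,\sigma)\le1-\varepsilon_2$.*

When both ranks are bounded, we also remove the logarithmic factors from the trace distance bounds of [Pat26, Wan26b].

**Corollary 1.4.** *Let $r\ge2$, and let $\varepsilon$ be below a universal constant. Estimating $\frac12\|\rho-\sigma\|_1$ to within $\varepsilon$, for two states of rank at most $r$, has query complexity $\Theta(r/\varepsilon)$.*

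*Proof.* We use a standard duality (cf. [RW05]). Let $\psi,\phi$ purify $\rho,\sigma$. Obtain $\tau_\pm$ from $(|0\rangle\psi\pm|1\rangle\phi)/\sqrt2$ by tracing out the system register. These states have rank $\operatorname{rank}(\rho+\sigma)$, and (1) below gives
$$\mathrm F(\tau_+,\tau_-)=\tfrac12\|\rho-\sigma\|_1,\qquad \tfrac12\|\tau_+-\tau_-\|_1=\mathrm F(\rho,\sigma).$$
Apply Theorem 1.1, whose hard instances have dimension $r$. ∎

### 1.3 Implications to sample complexity

**Corollary 1.5.** *If one of two unknown states has rank at most $r$, then $O(r^2/\varepsilon^2)$ samples of each suffice to estimate their fidelity to within $\varepsilon$.*

*Proof.* By [TWZ25, Theorem 1.5], an $n$-query algorithm, run on a suitable random preparation oracle, can be simulated to any constant accuracy with $O(n^2)$ samples. Apply this to both oracles in Theorem 3.1. ∎

This bound needs neither a known reference, as in [Wan26a, LJ26], nor a bound on both ranks, as in [LT26].

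### 1.4 Techniques

#### 1.4.1 Estimate all scales at the cost of the finest one

As in [UNWT25], we write the fidelity as the trace norm of a matrix $M$ that is accessible with $O(1)$ queries. We split this norm into contributions $f_s$ from dyadic scales $s\ge\delta\approx\varepsilon/r$. Multiscale decompositions also underlie the algorithms of [Pat26, HLZ+26]. Ours is turned into an algorithm through the adversary bound for state generation [LMR+11, Bel15, BY23]. There are three main steps.

1. **One scale.** Taking a trace over the unknown support of $M$ requires a nearly flat state on that support. We construct one from the matrix $\operatorname{tr}_{\mathsf S}[(\rho+\sigma)\psi\psi^\dagger]$, which dominates $MM^\dagger$. Each $f_s$ then has adversary cost $O(r)$.

2. **All scales.** Adding these costs loses a logarithm, which reflects the fact that $|t|$ is not operator Lipschitz [Kat73]. We therefore also generate a coherent state whose amplitude is the adversary witness of $f_s$ itself. At intensity $K$, this costs $O(K/s)$ queries and divides the nonlinear part of the cost by $\sqrt K$. With $K=\sqrt{s/\delta}$, both sums over scales are geometric.

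3. **A known reference.** We clip the eigenvalues of $\sigma$ at a variable level and differentiate in that level. The fidelity becomes an integral of traces over known subspaces, to which step 2 applies.

#### 1.4.2 Intuition for lower bounds

Lifting sample lower bounds loses logarithmic factors, so we use the adversary method [HLS07] directly. We compare products of two and of three Gaussian matrices. Their first two spectral moments agree asymptotically, but their trace norms differ. Moment-matched products of random matrices were used for sample lower bounds in [FOW26]. We dilute the instances as in [OW21, Wan26a].

A Gaussian $\bar\partial$-estimate [Hör65] shows that queries nearly preserve the space of holomorphic polynomials of the input. On that space, a query adds or removes boxes of a Young diagram, with almost the same amplitudes in both ensembles. For Theorem 1.2, we plant an instance in every dyadic block of the spectrum. One joint cutoff on all the diagrams lets the errors add over the blocks without loss.

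### 1.5 Discussion

Three questions remain open.

- Can $O(r/\varepsilon)$ queries be achieved with a comparable number of gates? We do not give small circuits for our input-independent unitaries.
- What replaces Theorem 1.2 when the unknown state is also promised to have low rank?
- Does Corollary 1.4 hold when only one state has low rank? By [Pat26], it does up to logarithmic factors.

## 2 Preliminaries

**Notations.** We write $a\lesssim b$ for $a\le Cb$ with a universal constant $C$. The norms $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_1$ are the operator, Frobenius, and trace norms. Vectors are one-column matrices, and inner products are conjugate-linear in the first argument. Tensor factors equal to the identity are often omitted. The Hermitian dilation of $B$ is
$$\mathsf H(B)=\begin{pmatrix}0&B\\B^\dagger&0\end{pmatrix}.$$

### 2.1 Purified query access

An oracle for $\rho$ is a unitary $U_\rho$ on $\mathsf E\otimes\mathsf S$ such that $\psi=U_\rho|0\rangle$ satisfies $\operatorname{tr}_{\mathsf E}\psi\psi^\dagger=\rho$. A query applies $U_\rho$ or $U_\rho^\dagger$, possibly controlled. The register dimensions are finite, arbitrary, and known. An algorithm must work for every valid oracle.

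Let $\phi=U_\sigma|0\rangle$. Let $A,B$ be the coefficient matrices of $\psi,\phi$, with rows indexed by the environment. Then $\rho^{\mathsf T}=A^\dagger A$ and $\sigma^{\mathsf T}=B^\dagger B$. By polar decomposition,
$$M:=\operatorname{tr}_{\mathsf S}(\psi\phi^\dagger)=AB^\dagger\quad\text{satisfies}\quad \|M\|_1=\mathrm F(\rho,\sigma).\tag{1}$$
Its rank is at most the smaller rank of the two states. If SWAP exchanges the two environment registers, then
$$M=(\phi^\dagger\otimes I)\,\mathrm{SWAP}\,(\psi\otimes I).\tag{2}$$
The same kind of formula holds for $\rho$, $\sigma$, and $\tilde\rho:=\operatorname{tr}_{\mathsf S}\psi\psi^\dagger$.

### 2.2 The adversary bound for state generation

An input $x$ specifies $U_x=U_\rho\oplus U_\sigma$ and the vector $z_x=\psi\oplus\phi$ in a complex space $\mathcal Z$. If $\sigma$ is known, we omit the second summands.

Let $\mathcal X$ be a finite set of inputs. The *cost* $\mathsf c(k)$ of a kernel $k:\mathcal X^2\to\mathbb C$ is the infimum of $\max_x\|u_x\|\max_y\|v_y\|$ over all representations
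$$k(x,y)=\big\langle u_x,\big((\mathsf H(z_x)-\mathsf H(z_y))\otimes I\big)v_y\big\rangle .$$
Direct sums show that $\mathsf c$ is subadditive. The kernel $k^*(x,y)=\overline{k(y,x)}$ has the same cost as $k$. Tensor products give, for the entrywise product,
$$\mathsf c\big(k\cdot\langle a_x,b_y\rangle\big)\le\mathsf c(k)\max_x\|a_x\|\max_y\|b_y\|.\tag{3}$$

The next lemma is known [LMR+11, Bel15]. We include the short argument of [BY23].

**Lemma 2.1.** *Let $\tau_x$ be unit vectors with $\mathsf c(1-\langle\tau_x,\tau_y\rangle)\le W$, where $W\ge1$. Then $O(W)$ queries prepare $\tau_x$ to within $0.01$ in norm.*

*Proof.* The Hermitian unitary $O_x=\mathsf H(U_x)$ costs $O(1)$ queries. Also $\mathsf H(z_x)=Q^\dagger O_xQ$ for a fixed $Q$ with $\|Q\|\le\sqrt2$. Since $O_x-O_y=O_x(I-O_xO_y)$, we can write
$$k:=1-\langle\tau_x,\tau_y\rangle=\langle u_x,(I-O_xO_y)v_y\rangle,\qquad \|u_x\|^2,\|v_x\|^2\lesssim W.$$
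Put $w_x=\frac12[(u_x+v_x)\oplus O_x(u_x-v_x)]$. Expanding gives
$$\langle w_x,w_y\rangle-\langle O_xw_x,O_yw_y\rangle=\tfrac12(k+k^*)=k.$$
For a fixed unit vector $\xi$, the families $\xi\oplus O_xw_x$ and $\tau_x\oplus w_x$ thus have equal Gram matrices. Hence a fixed unitary $V$ maps the first family to the second.

Start from $m^{-1/2}(\sum_{i=1}^m|i\rangle\xi\oplus w_x)$. In step $i$, apply $O_x$ to the last summand, and then apply $V$ to the $i$-th and last summands. After $m$ steps the vector is $m^{-1/2}(\sum_i|i\rangle\tau_x\oplus w_x)$. Dropping $w_x$ from the initial and final vectors causes an error $O(\sqrt{W/m})$. ∎

**Remark 2.2.** Query bounds that hold uniformly over finite sets of inputs extend to infinite promise sets. The output state of an $n$-query algorithm is $O(n)$-Lipschitz in $U_x$, and the quantities we estimate are continuous. It therefore suffices to treat a fine finite net, with a constant slack in error and success probability.

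### 2.3 Schur polynomials and Gaussian matrices

A Gaussian matrix has independent standard complex Gaussian entries. For a partition $\mu$, let $s_\mu$ be the Schur polynomial and $H_\mu$ the product of its hook lengths. The content $c$ of a box is its column index minus its row index. We use four known facts.

**(F1) Representations [GW09].** Let $\pi_\mu$ be the polynomial irreducible representations of $GL_k$, indexed by partitions with at most $k$ rows, and chosen unitary on $U(k)$. Their entries form a basis of the polynomials in $X\in\mathbb C^{k\times k}$. For different $\mu$, these entries span inequivalent irreducible representations of $U(k)\times U(k)$. We have $\|\pi_\mu(X)\|_F^2=s_\mu(XX^\dagger)$. A fixed unitary conjugates $X\otimes\pi_\mu(X)$ to $\bigoplus_{\nu=\mu+\square}\pi_\nu(X)$.

**(F2) Gaussian averages [HSS92].** If $G$ is Gaussian with $m$ rows and $B\succeq0$, then
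$$\mathbb E\,s_\mu(GBG^\dagger)=s_\mu(B)\prod_{\square\in\mu}(m+c),\qquad s_\mu(I_m)=H_\mu^{-1}\prod_{\square\in\mu}(m+c).$$

**(F3) Transition probabilities [Ker93].** The numbers $p(\nu|\mu)=H_\mu/H_\nu$, over all $\nu=\mu+\square$, satisfy
$$\sum_\nu\frac{p(\nu|\mu)}{t-c(\nu/\mu)}=\frac1t\prod_{\square\in\mu}\frac{(t-c)^2}{(t-c)^2-1}.$$
They sum to $1$. Comparing coefficients of $t^{-5}$ gives
$$\sum_\nu p(\nu|\mu)\,c(\nu/\mu)^4=E(\mu):=3\sum_{\square\in\mu}c^2+\binom{|\mu|+1}2.\tag{4}$$

**(F4) Limiting spectra [Mül02, BJL+10].** Let $Y$ be a product of independent Gaussian matrices of sizes $R_1k\times R_2k,\dots,R_\ell k\times k$, scaled so that $\mathbb E\|Y\|_F^2=k$. As $k\to\infty$, the eigenvalue distribution of $Y^\dagger Y$ converges weakly in probability to a law $\vartheta$. For $t>0$, the number $y=\int\frac{x}{x+t^2}\,d\vartheta(x)$ satisfies
$$t^2y=(1-y)\prod_{i=1}^{\ell}(1-y/R_i).$$

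## 3 Upper Bounds

**Theorem 3.1.** *Suppose $\rho,\sigma$ are unknown and one of them has rank at most a given $r$. For $\varepsilon\in(0,1)$, $O(r/\varepsilon)$ queries estimate $\mathrm F(\rho,\sigma)$ to within $\varepsilon$ with probability at least $0.8$.*

**Theorem 3.2.** *For every known $\sigma$ and every $n\ge1$, $\operatorname{err}_n(\sigma)\lesssim\mathcal E_n(\sigma)$.*

Throughout this section, $\delta\le1$ is a power of two and $\mathcal S=\{\delta,2\delta,4\delta,\dots,1\}$.

### 3.1 A calculus of factorizations

Fix a promise set $\mathcal X$. A *map* is a continuous matrix-valued function $T$ on all of $\mathcal Z$. Its norm is measured only on the promise set: $\|T\|=\sup_{x\in\mathcal X}\|T(z_x)\|$.

Write $\Delta T=T(z)-T(z')$. A *factorization* of $T$ is a finite identity
$$\Delta T=\sum_iU_i(z)\,\big(\mathsf H(z-z')\otimes I\big)\,V_i(z')\qquad\text{for all }z,z'\in\mathcal Z,$$
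where $U_i,V_i$ are maps. For $0<s\le1$, taking infima over factorizations, define
$$\mathsf L(T)=\inf\sum_i\|U_i\|\|V_i\|,\qquad \|T\|_s=\|T\|+s\,\mathsf L(T),$$
$$\mathsf L_s(T)=\inf\sum_i\|U_i\|_s\|V_i\|_s,\qquad [\![T]\!]_s=\|T\|+s\,\mathsf L_s(T).$$
Informally, $\mathsf L$ measures the query cost of $T$. The quantity $\mathsf L_s$ also asks that the factors themselves have cost about $1/s$.

These four quantities are subadditive. They do not increase under adjoints, tensoring with an identity, or multiplication by constant contractions. Also $\mathsf L\le\mathsf L_s\le\mathsf L_1$.

The identity $\Delta(TT')=T(z)\Delta T'+\Delta T\,T'(z')$ shows that $\|\cdot\|_s$ is submultiplicative. Therefore
$$\Delta T=\sum_iU_i(z)\,\Delta T_i\,V_i(z')\quad\Longrightarrow\quad\mathsf L_s(T)\le\sum_i\|U_i\|_s\,\mathsf L_s(T_i)\,\|V_i\|_s,\tag{5}$$
and the same holds with the subscripts $s$ removed. In particular,
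$$[\![TT']\!]_s\le3[\![T]\!]_s[\![T']\!]_s.\tag{6}$$
The maps $\psi,\phi$ are blocks of $\mathsf H(z)$. By (2) and (6), each of $\psi,\phi,M,\rho,\sigma,\tilde\rho$ has $[\![\,\cdot\,]\!]_1\lesssim1$.

**Lemma 3.3 (Linear systems).** *Let $D(z)$ be invertible for every $z$. Suppose $\mathsf L_s(D)\lesssim1$ and $\|D^{-1}\|\le1/v$, where $v\ge s$. Then $\Phi=D^{-1}Y$ satisfies*
$$\mathsf L_s(\Phi)\lesssim(\mathsf L_s(Y)+\|\Phi\|)/v.$$
*In particular, $\mathsf L_s(D^{-1})\lesssim v^{-2}$.*

*Proof.* We have $\Delta\Phi=D(z)^{-1}(\Delta Y-\Delta D\,\Phi(z'))$. Hence $\mathsf L(\Phi)\lesssim(\mathsf L(Y)+\|\Phi\|)/v$, and so $\|\Phi\|_s\lesssim\mathsf L(Y)+\|\Phi\|$. The case $Y=I$ gives $\|D^{-1}\|_s\lesssim1/v$. Now apply (5) to the same identity. ∎

We approximate the square root by rational functions. For $s\in\mathcal S$, let
$$q_s(x)=\frac{2\delta}\pi\sum_{t\in\delta\mathbb Z\cap[s,1/\delta]}\frac1{x+t^2},\qquad g_s(x)=x\,q_s(x),$$
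and set $g_2=0$.

**Lemma 3.4 (Square root).** *Let $B$ be a map with $\|B\|\le1$ and $\mathsf L_1(B)\lesssim1$, and let $s\in\mathcal S$.*

1. $[\![q_s(B^\dagger B)]\!]_s\lesssim1/s$ *and* $[\![(g_s-g_{2s})(BB^\dagger)]\!]_s\lesssim s$.
2. $0\le\sqrt x-g_\delta(x)\le2\delta$ *for $x\in[0,1]$, and $g_\delta(0)=0$.*
3. *The matrix function $B\mapsto g_\delta(BB^\dagger)$ is $O(1)$-Lipschitz in Frobenius norm.*

*Proof.* For $t\ge s$, Lemma 3.3 gives $[\![(t+i\mathsf H(B))^{-1}]\!]_s\lesssim1/t$. The diagonal blocks of this inverse are $t(BB^\dagger+t^2)^{-1}$ and $t(B^\dagger B+t^2)^{-1}$. The bound on $q_s$ follows from $\delta\sum_{t\ge s}t^{-2}\le2/s$.

For $s<1$, the matrix $(g_s-g_{2s})(BB^\dagger)$ is $2\delta/\pi$ times a sum of $s/\delta$ terms $I-t^2(BB^\dagger+t^2)^{-1}$. Each has $[\![\,\cdot\,]\!]_s\lesssim1$. For $s=1$, use $g_1(BB^\dagger)=Bq_1(B^\dagger B)B^\dagger$ and (6). This proves item 1.

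For item 2, note that $\sqrt x=\frac2\pi\int_0^\infty\frac{x}{x+t^2}dt$ and that the integrand is decreasing. So $g_\delta(x)$ lies between $\sqrt x$ and the same expression restricted to $[\delta,1/\delta]$. Each omitted interval contributes at most $\delta$.

For item 3, the derivative of $y\mapsto g_\delta(y^2)$ has absolute value at most $\frac{4\delta}\pi\sum_t\frac{|y|}{y^2+t^2}\le2$. A Lipschitz function on $\mathbb R$ is Lipschitz on Hermitian matrices in Frobenius norm, with the same constant. Apply this to $\mathsf H(B)$. ∎

### 3.2 The multiscale estimator

For a real-valued map $f$, write $f_x=f(z_x)$, and define $\nabla f$ by $df=2\operatorname{Re}\langle\nabla f,dz\rangle$. The kernel
$$\ell_f(x,y)=\langle\nabla f(z_x),z_x-z_y\rangle+\langle z_x-z_y,\nabla f(z_y)\rangle$$
is linear in $f$ and has cost at most $2\|\nabla f\|$. Kernels are taken on a finite subset of the promise set, as in Remark 2.2.

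**Lemma 3.5 (Localization).** *Let $f$ be real-valued with $\mathsf L_s(f)\le L$, and let $K\ge1$. Then $f$ is differentiable, and there is a Gram kernel $\kappa$ of unit vectors such that*
$$\mathsf c(1-\kappa)\lesssim K/s,\qquad\mathsf c\big(\kappa\cdot(f_x-f_y-\ell_f)\big)\lesssim L/\sqrt K.$$

*Proof.* Take a factorization with row factors $u_i^\dagger$ and column factors $v_i$. Rescale it so that $\|u_i\|_s=\|v_i\|_s$ and $\sum_i\|u_i\|_s^2\le2L$. Put $u=\bigoplus u_i$ and $v=\bigoplus v_i$. Splitting these along the two blocks of $\mathsf H$ gives
$$\Delta f=\langle u^1(z),\Delta z\otimes v^0(z')\rangle+\langle\Delta z\otimes u^0(z),v^1(z')\rangle.\tag{7}$$

Define $a,a'$ by $\langle a,h\rangle=\langle u^1,h\otimes v^0\rangle$ and $\langle h,a'\rangle=\langle h\otimes u^0,v^1\rangle$, with all maps evaluated at the same point. By continuity and (7), $f$ is differentiable and $df=\langle a,dz\rangle+\langle dz,a'\rangle$. Since $f$ is real, $a=a'=\nabla f$. Thus
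$$f_x-f_y-\ell_f=\langle u^1_x,(z_x-z_y)\otimes(v^0_y-v^0_x)\rangle+\langle(z_x-z_y)\otimes(u^0_x-u^0_y),v^1_y\rangle.\tag{8}$$

Let $\alpha_x=\sqrt{K/L}\,(v^0_x\oplus u^0_x)$, and let $\Omega_x$ be the bosonic coherent state with amplitude $\alpha_x$. The Gram kernel of these states is
$$\kappa=e^{-\beta},\qquad\beta=\tfrac12(k+k^*),\qquad k(x,y)=\langle\alpha_x,\alpha_x-\alpha_y\rangle.$$
By the definition of $\mathsf L$,
$$\mathsf c(k)\le\frac KL\sum_i\big(\|u_i\|\mathsf L(u_i)+\|v_i\|\mathsf L(v_i)\big)\le\frac{4K}s.$$
We have $1-\kappa=\beta\int_0^1e^{-\theta\beta}d\theta$, and the integral is a Gram kernel of unit vectors. The first claim follows from (3).

Let $\mathsf a_m$ be the annihilation operators. The vectors $e_{x,m}=(\mathsf a_m-\alpha_{x,m})^\dagger\Omega_x$ are orthonormal in $m$, and
$$\langle e_{x,m},\Omega_y\rangle=(\alpha_{y,m}-\alpha_{x,m})\,\kappa(x,y).$$
Write $u^1_x=\sum_mu^1_{x,m}\otimes|m\rangle$. The first term of (8), multiplied by $\kappa$, equals
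$$\sqrt{L/K}\;\Big\langle\sum_mu^1_{x,m}\otimes e_{x,m},\;(z_x-z_y)\otimes\Omega_y\Big\rangle .$$
Its cost is at most $\sqrt{L/K}\,\|u\|\lesssim L/\sqrt K$. The second term takes the same form after applying $*$. ∎

**Proposition 3.6.** *Let $f=\sum_{s\in\mathcal S}f_s$, where the $f_s$ are real-valued maps with $\mathsf L_s(f_s)\le L$. Suppose $\|\nabla f\|\le L$. Then $O(1/\delta)$ queries estimate $f(z_x)$ to within $L\delta$ with probability at least $0.9$, for all $x\in\mathcal X$.*

*Proof.* Put $w=L\delta/10$. Let $\zeta_a\in L^2(\mathbb R)$ be the square root of the normal density with mean $a$ and variance $w^2$.

> **Algorithm 1 (Multiscale estimator).**
> 1. For each $s\in\mathcal S$, let $\Omega_{s,x}$ be the states of Lemma 3.5 for $f_s$, with $K=\sqrt{s/\delta}$.
> 2. Use Lemma 2.1 to prepare $\tau_x=\zeta_{f_x}\otimes\bigotimes_s\Omega_{s,x}$.
> 3. Measure the position in the first register and return it.

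On a finite input set, these vectors span a finite-dimensional space. On the exact state $\tau_x$, the outcome is within $L\delta/2$ of $f_x$ with probability above $0.99$. It remains to bound the cost.

Let $\kappa=\prod_s\kappa_s$ be the Gram kernel of $\bigotimes_s\Omega_{s,x}$. Telescoping the product and using (3) gives
$$\mathsf c(1-\kappa)\lesssim\sum_s(s\delta)^{-1/2}\lesssim1/\delta.$$
Since $\ell_f=\sum_s\ell_{f_s}$, we also have
$$\mathsf c\big(\kappa\cdot(f_x-f_y)\big)\lesssim\|\nabla f\|+\sum_sL(\delta/s)^{1/4}\lesssim L.$$

For $\xi\sim\mathcal N(0,1/4w^2)$, we have $\langle\zeta_a,\zeta_b\rangle=\mathbb Ee^{i\xi(a-b)}$. Hence
$$1-\langle\zeta_a,\zeta_b\rangle=(a-b)\;\mathbb E\Big[-i\xi\int_0^1e^{i\theta\xi a}e^{-i\theta\xi b}d\theta\Big].$$
The expectation is an inner product of a vector depending on $a$ with a vector depending on $b$. The product of their norms is $\mathbb E|\xi|\le1/w$. Therefore
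$$1-\langle\tau_x,\tau_y\rangle=(1-\kappa)+\kappa\cdot(1-\langle\zeta_{f_x},\zeta_{f_y}\rangle)$$
has cost $O(1/\delta+L/w)=O(1/\delta)$. ∎

### 3.3 Proof of Theorem 3.1

Take $\delta=\Theta(\varepsilon/r)$, with a sufficiently small constant. Put $r_\delta(\rho)=\operatorname{tr}[\rho(\rho+\delta)^{-1}]$, which is at most $\operatorname{rank}\rho$.

For $t\ge0$, the number $u/(t+u)^2$ lies between $\frac1{t+u}-\frac1{t+2u}$ and twice this difference. Telescoping gives
$$\sum_{j\ge0}\frac{2^js}{(t+2^js)^2}\le\frac2{t+s}\quad(s>0),\qquad\sum_{u\in\mathcal S}\frac u{(t+u)^2}\ge\frac1{3(t+\delta)}\quad(t\le1).\tag{9}$$

**Ordering the two states.** We first distinguish $\operatorname{rank}\rho\le r$ ("low") from $r_\delta(\rho)\ge24r$ ("high"). A selection step with the same purpose appears in [Pat26].

Let $\Phi=\bigoplus_{u\in\mathcal S}\Phi_u$, where $\Phi_u=\sqrt u(\rho+u)^{-1}\psi$. By (9), $\|\Phi_y\|^2\le2r$ for low inputs $y$, and $\|\Phi_x\|^2\ge8r$ for high inputs $x$. Put $w_x=\Phi_x/\|\Phi_x\|^2$. We have
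$$\Phi_{u,x}-\Phi_{u,y}=(\rho_x+u)^{-1}\big[\sqrt u(\psi_x-\psi_y)-(\rho_x-\rho_y)\Phi_{u,y}\big].$$
So the kernel $1-\langle w_x,\Phi_y\rangle=\langle w_x,\Phi_x-\Phi_y\rangle$, restricted to high $x$ and low $y$, has cost $O(\sum_u1/u)=O(1/\delta)$.

Multiply this kernel by $\sum_{m\ge0}\langle w_x,\Phi_y\rangle^m$. Since $\|w_x\|\|\Phi_y\|\le1/2$, inequality (3) shows that the indicator of such pairs $(x,y)$ has cost $O(1/\delta)$. Lemma 2.1, with $\tau_x$ equal to the answer bit, now gives a test with $O(1/\delta)$ queries and error at most $0.1$.

If the test says "high", then $\sigma$ must have rank at most $r$, and we exchange the states. Unless the test errs, we may thus work on the promise set
$$\operatorname{rank}M\le r,\qquad r_\delta(\rho)\le24r.\tag{10}$$

**A surrogate for the fidelity.** Put $\omega=\rho+\sigma$ and $N=MM^\dagger$. Let $\hat M=(\tilde\rho\;\;M)$ be a block row. In terms of coefficient matrices,
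$$\hat N:=\hat M\hat M^\dagger=\tilde\rho^2+N=A(A^\dagger A+B^\dagger B)A^\dagger=\operatorname{tr}_{\mathsf S}[\omega\psi\psi^\dagger].$$
Let $P_v=\hat N(\hat N+v^2)^{-1}$. Inversion reverses the operator order, so (10) gives
$$\operatorname{tr}P_\delta\le\operatorname{tr}\frac N{N+\delta^2}+\operatorname{tr}\frac{\tilde\rho^2}{\tilde\rho^2+\delta^2}\le r+2r_\delta(\rho)\lesssim r.\tag{11}$$

We will estimate $f=\operatorname{tr}[P_\delta\,g_\delta(N)]$. Since $I-P_\delta\preceq\delta^2(N+\delta^2)^{-1}$ and $\operatorname{rank}N\le r$, Lemma 3.4(2) gives
$$0\le\mathrm F(\rho,\sigma)-f=\operatorname{tr}[(I-P_\delta)\sqrt N]+\operatorname{tr}[P_\delta(\sqrt N-g_\delta(N))]\le3r\delta.\tag{12}$$
Write $f=\sum_{s\in\mathcal S}f_s$, where
$$f_s=\operatorname{tr}[P_s\,g_s(N)]-\operatorname{tr}[P_{2s}\,g_{2s}(N)].$$
Fix $s\in\mathcal S$. Below, $u$ and $v$ range over the elements of $\mathcal S$ that are at least $s$.

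**Writing $\hat N$ as a partial trace.** Let $R_u=(\omega+u)^{-1}$ and $p_u=\omega R_u=I-uR_u$. Consider the vector
$$Y=\sqrt s\,\psi\ \oplus\ \bigoplus_u\sqrt u\,p_u\psi\ \oplus\ \omega\psi,$$
whose summands are indexed by a register $\mathsf R$. Telescoping $2up_{2u}-up_u=up_up_{2u}$ gives
$$\omega=sp_s+\sum_{u<1}u\,p_up_{2u}+p_1\omega .$$
Each term is the product of the operators in two consecutive summands of $Y$, times $1$ or $1/\sqrt2$. So a constant weighted shift $J$ on $\mathsf R$, with $\|J\|\le1$, satisfies
$$\hat N=\operatorname{tr}_{\mathsf{SR}}[Y(JY)^\dagger]\qquad\text{on all of }\mathcal Z.\tag{13}$$

We claim that $\mathsf L_s(Y)\lesssim\sqrt r$. The first and last summands contribute $O(1)$. For the others,
$$\Delta\bigoplus_u\sqrt u\,p_u\psi=U_1(z)\,\Delta\psi+U_2(z)\,\Delta\omega\,V(z').$$
Here $U_1$ is the column with blocks $\sqrt u\,p_u$, $U_2$ is block diagonal with blocks $uR_u$, and $V=\bigoplus_u\sqrt uR_u\psi$.

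By (9), $U_1^\dagger U_1\preceq2\omega$ and $\|V(z)\|^2\le2\operatorname{tr}[\rho(\omega+s)^{-1}]\le2r_\delta(\rho)$. Also $\|U_2\|\le1$. Applying Lemma 3.3 to each block gives
$$\mathsf L(U_1)\lesssim\sum_uu^{-1/2},\qquad\mathsf L(U_2)\lesssim\sum_uu^{-1},\qquad\mathsf L(V)\lesssim\sum_u\sqrt r/u .$$
Thus $\|U_1\|_s,\|U_2\|_s\lesssim1$ and $\|V\|_s\lesssim\sqrt r$. The claim follows from (5).

On the promise set, $\omega^2\preceq2\omega$, so $\operatorname{tr}_{\mathsf{SR}}YY^\dagger\preceq s\tilde\rho+4\hat N$. This gives $\|Y\|\lesssim1$. Together with (10) and (11), it also gives
$$\langle Y,(\hat N+s^2)^{-1}Y\rangle\le\operatorname{tr}\frac{s\tilde\rho}{\tilde\rho^2+s^2}+4\operatorname{tr}P_s\lesssim r.\tag{14}$$

**The cost of one scale.** Define
$$a_v=v(\hat N+v^2)^{-1}Y,\qquad b_v=M^\dagger(\hat N+v^2)^{-1}Y.$$
Up to constant phases, both are blocks of $(v+i\mathsf H(\hat M))^{-1}(Y\oplus0)$. This vector has squared norm $\langle Y,(\hat N+v^2)^{-1}Y\rangle\lesssim r$. By Lemma 3.3,
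$$\mathsf L_s(a_v),\ \mathsf L_s(b_v)\lesssim\sqrt r/v,\qquad[\![b_v]\!]_s\lesssim\sqrt r.$$
By (14), and (9) with $s^2$ in place of $s$, we have $\sum_v\|a_v(z_x)\|^2\lesssim r$. Hence $a=\bigoplus_va_v\oplus Y$ satisfies $[\![a]\!]_s\lesssim\sqrt r$.

By (13), for $v<1$,
$$P_v-P_{2v}=3v^2(\hat N+v^2)^{-1}\hat N(\hat N+4v^2)^{-1}=\tfrac32\operatorname{tr}_{\mathsf{SR}}[a_v(Ja_{2v})^\dagger].$$
Similarly, $P_1=\operatorname{tr}_{\mathsf{SR}}[a_1(JY)^\dagger]$. Summing these identities shows that $\operatorname{tr}[P_vT]=\langle J_va,Ta\rangle$ for every operator $T$ on $\mathsf E$, where $J_v$ is constant and $\|J_v\|\le3/2$. By (6),
$$[\![\operatorname{tr}[P_vT]]\!]_s\lesssim r\,[\![T]\!]_s.\tag{15}$$

For $s<1$, the identity $g_s(N)=Mq_s(M^\dagger M)M^\dagger$ gives
$$\begin{aligned}f_s&=\operatorname{tr}[P_{2s}(g_s-g_{2s})(N)]+\operatorname{tr}[(P_s-P_{2s})g_s(N)]\\&=\operatorname{tr}[P_{2s}(g_s-g_{2s})(N)]+3s^2\langle Jb_{2s},\,q_s(M^\dagger M)\,b_s\rangle.\end{aligned}$$
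By (6), (15), and Lemma 3.4(1), both terms have $[\![\,\cdot\,]\!]_s\lesssim rs$. For $s=1$, apply (15) to $f_1=\operatorname{tr}[P_1g_1(N)]$. In all cases, $\mathsf L_s(f_s)\lesssim r$.

**The gradient.** At a promised input, $\|d\hat M\|_F\lesssim\|dz\|$. By Lemma 3.4(3) and (11),
$$|\operatorname{tr}[P_\delta\,dg_\delta(N)]|\lesssim\|P_\delta\|_F\|dz\|\lesssim\sqrt r\,\|dz\|.$$
With $\hat R=(\hat N+\delta^2)^{-1}$, the other term of $df$ is
$$\operatorname{tr}[dP_\delta\,g_\delta(N)]=2\delta^2\operatorname{Re}\operatorname{tr}\big[d\hat M\cdot(\hat M^\dagger\hat RM)\cdot q_\delta(M^\dagger M)\cdot(M^\dagger\hat R)\big].$$
The last three factors have norms at most $1$, $2/\delta$, and $1/\delta$. Their product has rank at most $r$. This term is therefore also $O(\sqrt r\|dz\|)$, and $\|\nabla f\|\lesssim\sqrt r$.

Proposition 3.6 now applies with $L=O(r)$. By (12), the total error is $O(r\delta)\le\varepsilon$. The algorithm makes $O(1/\delta)=O(r/\varepsilon)$ queries and fails with probability at most $0.2$. ∎

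### 3.4 Proof of Theorem 3.2

Since $\mathcal E_n(\sigma)\ge1/n$, we may assume that $n$ exceeds a large constant. Work in an eigenbasis of $\sigma$. As in [Wan26a], truncate $\sigma$ to its top $n$ eigenvalues, obtaining $\sigma'$. The triangle and Cauchy–Schwarz inequalities give
$$|\mathrm F(\rho,\sigma)-\mathrm F(\rho,\sigma')|\le\|\sqrt\rho\sqrt{\sigma-\sigma'}\|_1\le\Big(\sum_{i>n}\lambda_i\Big)^{1/2}.\tag{16}$$

**Clipping the reference.** For $0<u\le1$, let $D_u=\min\{\sqrt{\sigma'},u\}$ and $w_u=\|D_u\|_F$. Let $\Pi_u$ project onto the eigenvectors of $\sqrt{\sigma'}$ with eigenvalue above $u$, and let $k_u$ be its rank.

The matrix $N_u=D_u\rho^{\mathsf T}D_u$ satisfies $\frac d{du}N_u=(\Pi_uN_u+N_u\Pi_u)/u$, except at finitely many points. For $\gamma>0$, it follows that
$$\frac d{du}\operatorname{tr}\sqrt{N_u+\gamma}=\frac1u\operatorname{tr}[\Pi_uN_u(N_u+\gamma)^{-1/2}].$$
Integrate and let $\gamma\downarrow0$. With $M_u=D_uA^\dagger/w_u$, monotone convergence gives
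$$\mathrm F(\rho,\sigma')=\int_0^1w_u\operatorname{tr}\Big[\Pi_u\sqrt{M_uM_u^\dagger}\Big]\frac{du}u.\tag{17}$$
Here $M_u=\operatorname{tr}_{\mathsf S}(\phi_u\psi^\dagger)$ for a known unit vector $\phi_u$. By (2), $\|M_u\|\le1$ and $\mathsf L_1(M_u)\lesssim1$.

**The total weight.** Put $L_0=\int_0^1k_uw_u\,du/u$. Let $a_j$ be the $2^j$-th eigenvalue of $\sqrt{\sigma'}$, for $j\ge0$, and let $b_j=2^{3j/2}a_j$. Then
$$k_u\le\sum_l2^l\,\mathbf 1[u<a_l],\qquad w_u\le\sum_j2^{j/2}\min\{a_j,u\}.$$
Bound the minimum by $u$ for $j\le l$, and by $\sqrt{a_ju}$ for $j>l$. Integrating gives
$$L_0\lesssim\sum_lb_l+\sum_{j>l}2^{-(j-l)/4}\sqrt{b_jb_l}\lesssim\sum_lb_l\lesssim\sum_{i\le n}\sqrt{i\lambda_i}.\tag{18}$$

**The estimator.** The integrand in (17) is bounded and piecewise continuous in $u$, uniformly in the unit vector $\psi$. We can therefore approximate (17) to within $L_0\delta$ by a finite sum
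$$\sum_uc_u\operatorname{tr}\Big[\Pi_u\sqrt{M_uM_u^\dagger}\Big],\qquad c_u\ge0,\quad\sum_uc_uk_u\le2L_0.$$
Define
$$f_s=\sum_uc_u\operatorname{tr}[\Pi_u(g_s-g_{2s})(M_uM_u^\dagger)],\qquad f=\sum_{s\in\mathcal S}f_s.$$
Each trace is a sum of $k_u$ diagonal entries. So Lemma 3.4 gives
$$\mathsf L_s(f_s)\lesssim L_0,\qquad\|\nabla f\|\lesssim L_0,\qquad|f-\mathrm F(\rho,\sigma')|\le5L_0\delta.$$
Apply Proposition 3.6 with $\delta=\Theta(1/n)$, chosen so that at most $n$ queries are made. By (16) and (18), the error is $O(\mathcal E_n(\sigma))$. ∎

## 4 Lower Bounds

**Theorem 4.1.** *For all $d\ge2$, $n\ge1$, and every state $\sigma$ on $\mathbb C^d$, we have $\operatorname{err}_n(\sigma)\gtrsim\mathcal E_n(\sigma)$. This holds already with an environment of dimension $d$.*

**Corollary 4.2.** *For $r\ge1$ and $\varepsilon$ below a universal constant, estimating the fidelity to a known reference of rank $r$ requires $\Omega(r/\varepsilon)$ queries in the worst case, already in dimension $\max\{r,2\}$.*

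For the corollary, let $\sigma$ be maximally mixed on $r$ dimensions. Then $\mathcal E_n(\sigma)\ge2r/(3n)$ for $n\ge r$, and $\operatorname{err}_n(\sigma)$ is nonincreasing in $n$. Hence $\operatorname{err}_n(\sigma)\gtrsim\min\{1,r/n\}$.

*Proof of Theorem 4.1.*

**Two ensembles.** For $b\in\{0,1\}$, define a random $k\times k$ matrix $X$ from independent Gaussian matrices.

- If $b=0$, let $X=k^{-3/2}G_1G_2$, where both factors are $k\times k$.
- If $b=1$, let $X=(2k^2)^{-1}G_1G_2G_3$, with sizes $k\times2k$, $2k\times2k$, and $2k\times k$.

In both cases, every entry of $X$ has mean square $k^{-2}$. Iterating (F2) gives
$$m_b(\mu):=\mathbb E\,s_\mu(XX^\dagger)=H_\mu^{-1}\prod_{\square\in\mu}\varphi_b(c/k),\tag{19}$$
where
$$\varphi_0(y)=(1+y)^3,\qquad\varphi_1(y)=(1+y)^2(1+y/2)^2.$$

For $Y=\sqrt kX$, the equation in (F4) reads $t^2=\varphi_b(-y)/y$. Its right side is a decreasing bijection from $(0,1)$ to $(0,\infty)$. Using $\sqrt x=\frac2\pi\int_0^\infty\frac x{x+t^2}dt$, we obtain
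$$\frac{\|X\|_1}{\sqrt k}\longrightarrow\gamma_b:=\frac2\pi\int_0^1\sqrt{\frac{\varphi_b(-y)}y}\,dy,\qquad\gamma_0=\frac34,\quad\gamma_1=\frac{12}{5\pi}>0.763.\tag{20}$$
The convergence holds in $L^1$, because the eigenvalues of $Y^\dagger Y$ have expected mean $1$.

Put $\Lambda=1+\max_i\|G_i\|/\sqrt k$. Let $dX$ be the derivative of $X$ with respect to the Gaussian entries, as an operator between Euclidean spaces. The product rule and Gaussian concentration of the operator norm give
$$\|X\|_F\le\Lambda^3,\qquad\|dX\|\le2\Lambda^2/k,\qquad(\mathbb E\Lambda^q)^{1/q}\lesssim1+\sqrt{q/k}\quad(q\ge1).\tag{21}$$

**The hard problem.** Take finitely many distinct sizes $k_j$ and weights $0\le\eta_j\le\alpha k_j$. Draw independent matrices $X_j$ of these sizes, all from ensemble $b$. Regard $Z=\bigoplus_j\eta_jX_j$ as a column vector.

Let $e$ be the initial basis vector of the oracle. Let $\mathcal C$ be a fixed linear contraction into $e^\perp$. Put $y=\mathcal CZ$ and
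$$U=\exp(ye^\dagger-ey^\dagger),\qquad\text{so that}\qquad Ue=\cos\|y\|\,e+\frac{\sin\|y\|}{\|y\|}\,y.$$

*Claim. Guessing $b$ with error at most $0.4$ under each ensemble requires $\Omega(1/\alpha)$ queries to $U$.*

The next three steps prove the claim. Let $L^2_b$ be the $L^2$ space of all the Gaussian entries under ensemble $b$. We view $Z$ and $U$ as multiplication operators on vector-valued functions in this space.

**Queries on polynomials.** First consider one block. Let $\mathcal F=\bigoplus_\mu\mathcal F_\mu$, where $\mathcal F_\mu$ has an orthonormal basis indexed by the entries of $\pi_\mu$. Both ensembles are invariant under $U(k)\times U(k)$. By Schur orthogonality,
$$V_b:\ |\mu,i,i'\rangle\longmapsto\frac{\dim\pi_\mu}{\sqrt{m_b(\mu)}}\,\pi_\mu(X)_{ii'}$$
is an isometry onto the closure of the polynomials in $X$.

By (F1) and (19), multiplication by the column of entries of $X$ acts on $\mathcal F_\mu$ as
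$$\sum_{\nu=\mu+\square}\sqrt{\frac{m_b(\nu)}{m_b(\mu)}}\;W_{\nu\mu}=\sum_{\nu=\mu+\square}\sqrt{p(\nu|\mu)\,\varphi_b(c/k)}\;W_{\nu\mu}.\tag{22}$$
Here $c=c(\nu/\mu)$, and the equivariant maps $W_{\nu\mu}:\mathcal F_\mu\to\mathcal F_\nu\otimes\mathbb C^{k^2}$ do not depend on $b$. By Schur's lemma, they are multiples of isometries with mutually orthogonal ranges. They are in fact isometries, because the $\nu$-component of $X\otimes\pi_\mu(X)$ has mean squared Frobenius norm $m_b(\nu)$.

For all blocks together, take tensor products and keep the notation $\mathcal F,V_b$. Then $ZV_b=V_bS_b$, where $S_b$ is the column whose $j$-th block is $\eta_j$ times (22). On $\mathcal F$, define the diagonal cutoff
$$\chi(\boldsymbol\mu)=\max\Big\{0,\;1-\sum_j\frac{E(\mu_j)}{k_j^2}\Big\},$$
with $E$ as in (4). We show that
$$\|S_1\chi-\chi S_0\|\lesssim\alpha,\qquad\|S_0\chi-\chi S_1\|\lesssim\alpha.\tag{23}$$

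By orthogonality of the ranges, we may treat one tuple $\boldsymbol\mu$ at a time. Adding a box increases $E$, so only tuples with $\chi(\boldsymbol\mu)>0$ matter. For these, $|\mu_j|\le2k_j$, and a box added to $\mu_j$ has $c/k_j\in[-1,2]$. On this interval,
$$\varphi_b(t)\le36,\qquad|\sqrt{\varphi_1(t)}-\sqrt{\varphi_0(t)}|\le2t^2 .$$
Adding the box changes $\chi$ by at most $(3c^2+|\mu_j|+1)/k_j^2$. By (4), each squared norm in (23), restricted to this tuple, is at most a constant times
$$\sum_j\eta_j^2\sum_\nu p(\nu|\mu_j)\frac{c^4+(|\mu_j|+1)^2}{k_j^4}\lesssim\alpha^2\sum_j\frac{E(\mu_j)+1}{k_j^2}\lesssim\alpha^2 .$$
The last step uses $\chi(\boldsymbol\mu)>0$ and the distinctness of the $k_j$. This proves (23).

**Leakage out of the polynomials.** Put $\mathsf K_b=(I-V_bV_b^\dagger)Z^\dagger V_b\chi$. We show that
$$\|\mathsf K_b\|\lesssim\alpha.\tag{24}$$
Let $h=\bigoplus_jh_j$ have all its entries in the range of $V_b\chi$. Put $\Psi=Z^\dagger h=\sum_j\eta_j\langle X_j,h_j\rangle$. Let $\mathsf P$ project onto the closure of the holomorphic polynomials in the Gaussian entries $g_a$.

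The function $\Psi$ is invariant under $(G_i,G_{i+1})\mapsto(G_iQ,Q^{-1}G_{i+1})$, for unitary $Q$, within each block. So is the holomorphic polynomial $\mathsf P\Psi$, and by holomorphy this invariance extends to invertible $Q$. The first fundamental theorem of invariant theory [GW09] states that such an invariant depends on the pair only as a polynomial in $G_iG_{i+1}$. Applying it to each adjacent pair in turn shows that $\mathsf P\Psi$ is a polynomial in the $X_j$. It therefore lies in the range of $V_b$. Hence
$$\|(I-V_bV_b^\dagger)\Psi\|^2\le\|(I-\mathsf P)\Psi\|^2\le\sum_a\Big\|\frac{\partial\Psi}{\partial\bar g_a}\Big\|^2\le\sum_j\eta_j^2\,\mathbb E\big[\|dX_j\|^2\|h_j\|_F^2\big].$$
The middle inequality follows by expanding in the orthonormal complex Hermite polynomials, which satisfy $\bar\partial H_{p,q}=\sqrt q\,H_{p,q-1}$. The last uses that $h$ and the $X_j$ are holomorphic.

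Condition on all blocks except $j$, and write $k=k_j$. Each entry $\theta$ of $h_j$ has degree at most $6k$ in the remaining Gaussians. Gaussian hypercontractivity [Jan97] gives $\|\theta\|_{L^q}\le(q-1)^{3k}\|\theta\|_{L^2}$ for $q\ge2$. By Hölder's inequality and (21),
$$\mathbb E[\Lambda^4|\theta|^2]\le\|\Lambda^4\|_{L^{k+1}}\|\theta\|^2_{L^{2+2/k}}\lesssim(1+2/k)^{6k}\,\mathbb E|\theta|^2\lesssim\mathbb E|\theta|^2.$$
Since $\eta_j\|dX_j\|\le2\alpha\Lambda^2$, inequality (24) follows.

**The adversary.** Let $\Gamma=V_1\chi V_0^\dagger$. This is a finite-rank contraction from $L^2_0$ to $L^2_1$, and it maps the constant function $1$ to $1$. Since $Z^\dagger V_0\chi=V_0S_0^\dagger\chi+\mathsf K_0$, we have
$$Z\Gamma-\Gamma Z=V_1(S_1\chi-\chi S_0)V_0^\dagger-V_1\mathsf K_0^\dagger .$$
By (23) and (24), this has norm $O(\alpha)$. Exchanging the ensembles and taking adjoints gives the same bound for $Z^\dagger\Gamma-\Gamma Z^\dagger$.

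Thus $\mathcal B=ye^\dagger-ey^\dagger$ satisfies $\|\mathcal B\Gamma-\Gamma\mathcal B\|\lesssim\alpha$. Integrating the derivative of $e^{t\mathcal B}\Gamma e^{(1-t)\mathcal B}$ over $[0,1]$ gives $\|U\Gamma-\Gamma U\|\lesssim\alpha$. The differentiation is valid on the dense set of bounded functions, because $\Gamma$ has a polynomial integral kernel. The same bound holds for inverse and controlled queries.

Defer all measurements of the algorithm. Let $\Psi_t^b$ be its state after $t$ queries, as a vector-valued function in $L^2_b$. The quantity $\langle\Psi^1_t,\Gamma\Psi^0_t\rangle$ starts at $1$. It is unchanged by input-independent unitaries and changes by $O(\alpha)$ per query.

If the algorithm outputs $1$ with probabilities $p_0\le0.4$ and $p_1\ge0.6$, then the final absolute value is at most
$$\sqrt{p_0p_1}+\sqrt{(1-p_0)(1-p_1)}<0.98.$$
This proves the claim.

**A two-point bound.** Work in an eigenbasis of $\sigma$. The purification $\sin\theta\,|1,1\rangle+\cos\theta\,|2,2\rangle$ gives fidelity $\sqrt{\lambda_1}\sin\theta+\sqrt{\lambda_2}\cos\theta$. For $\theta=0$ and $\theta=1/(10n)$, these fidelities differ by at least $\sqrt{\lambda_1}/(20n)$. The two oracles can be chosen within $1/(10n)$ of each other, so the final states of an $n$-query algorithm are within $0.1$. Hence
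$$\operatorname{err}_n(\sigma)\gtrsim\sqrt{\lambda_1}/n.\tag{25}$$

**Planting the ensembles in the spectrum.** Let $c_0>0$ be a small constant and $j_0\ge1$ a large constant. Put
$$k_j=2^j,\qquad I_j=\{2^j,\dots,2^{j+1}-1\},\qquad \ell_j=\lambda_{2^{j+1}-1}.$$
Use the blocks $j\ge j_0$ with $\ell_j>0$. With $\Sigma=\sum_{k_j>n}k_j\ell_j$, choose
$$\eta_j=\begin{cases}c_0k_j/n,&k_j\le n,\\ c_0\sqrt{k_j\ell_j/\Sigma},&k_j>n.\end{cases}$$
We may then take $\alpha=c_0/n$. Moreover, $\sum_j\eta_j^2\le3c_0^2$ and $\sum_j\eta_j^2/k_j\le4c_0^2/n$. Define
$$W=\sum_j\eta_j\sqrt{k_j\ell_j}=c_0\Big(\frac1n\sum_{k_j\le n}k_j^{3/2}\sqrt{\ell_j}+\sqrt\Sigma\Big).$$

We compare $W$ with $\mathcal E_n(\sigma)$. The indices below $2^{j_0+1}$ contribute $O_{j_0}(\sqrt{\lambda_1}/n)$. Every other index lies in some $I_{j+1}$ with $j\ge j_0$, where $\lambda_i\le\ell_j$ and $i<4k_j$. If $k_j\le n$, this set contributes $O(k_j^{3/2}\sqrt{\ell_j}/n)$ to either term of $\mathcal E_n(\sigma)$. The sets with $k_j>n$ together contribute at most $\sqrt{2\Sigma}$. So
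$$\mathcal E_n(\sigma)=O_{j_0}\big(W/c_0+\sqrt{\lambda_1}/n\big).\tag{26}$$
By (25) and (26), it suffices to prove $\operatorname{err}_n(\sigma)\gtrsim W$ under the assumption $W\ge c_0\sqrt{\lambda_1}/n$.

Take $e=|1,1\rangle$ and
$$y=\sum_j\eta_j\sum_{a,i\in I_j}\sqrt{\ell_j/\lambda_i}\;(X_j)_{ai}\,|a\rangle_{\mathsf E}|i\rangle_{\mathsf S}.$$
The map $Z\mapsto y$ is a contraction. The coefficient matrix of $Ue$ is block diagonal, so (1) gives
$$\mathrm F(\rho,\sigma)=\sqrt{\lambda_1}\,\big|\cos\|y\|\big|+\frac{\big|\sin\|y\|\big|}{\|y\|}\sum_j\eta_j\sqrt{\ell_j}\,\|X_j\|_1.$$

The mean $\zeta^2=\mathbb E\|y\|^2\le3c_0^2$ is the same in both ensembles. The Gaussian Poincaré inequality and (21), applied to each block, give
$$\mathbb E\big|\|y\|^2-\zeta^2\big|\lesssim\sum_j\eta_j^2/k_j\lesssim c_0^2/n.$$
Put $F_b=\sqrt{\lambda_1}\cos\zeta+\gamma_bW\sin\zeta/\zeta$. The functions $|\cos\sqrt t|$ and $|\sin\sqrt t|/\sqrt t$ are $1$-Lipschitz on $[0,\infty)$. By (20),
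$$\mathbb E|\mathrm F(\rho,\sigma)-F_b|\le O(c_0^2/n)(\sqrt{\lambda_1}+W)+o(1)\,W\le(O(c_0)+o(1))\,W,$$
where $o(1)\to0$ as $j_0\to\infty$.

Choose $c_0$ and $j_0$ so that this is at most $10^{-5}W$ and $F_1-F_0\ge10^{-2}W$. By Markov's inequality, the fidelity is within $10^{-3}W$ of $F_b$ with probability at least $0.99$.

An $n$-query estimator with error $10^{-3}W$ would therefore guess $b$ with error below $0.4$. The claim would give $n\gtrsim n/c_0$, which is false for sufficiently small $c_0$. Hence $\operatorname{err}_n(\sigma)\ge10^{-3}W$. ∎
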